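# The Number of Bits Needed to Detect a Weak Time-Delayed Gaussian Signal in Distributed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sensors must decide whether they receive a common source with an unknown relative delay. The first compresses $N$ Nyquist samples, spanning a time $T$, into one $k$-bit message to the second. The source and noises are Gaussian with flat bandlimited spectra and unknown powers, the aligned observations have correlation $\rho$, and the delay is at most $\delta_m\le T$ in magnitude. We prove a converse for all encoders and give schemes that match it. Let $\Lambda=2\delta_m/(T\rho^2)$. If $\rho\to0$, $\Lambda\to\infty$ and $\rho^2\ln N\ln\Lambda\to0$, the optimal detection probability jumps from the false alarm level to one as $\frac{N\rho^2}{2}(1-2^{-2k/N})$ crosses $\ln\Lambda$. For longer records with $\rho^2\ln N\to0$ and $\delta_m=o(T)$, we also find the limiting receiver operating characteristic below this threshold. Finally, for fixed error probabilities and every $\rho$, we show that the smallest workable value of $\min\{k,N\}$ is, up to constant factors, $\rho^{-2}\big(1+\min\{\ln(1+\Lambda),\,1/(\rho^2\ln N)\}\big)$.

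## I. Introduction

Cross-correlation lets two receivers detect a source that lies far below the noise floor of each. It underlies passive radar, acoustic sensing and fringe detection in radio interferometry [1]. The weaker the source, the more data must travel between the receivers, so communication limits matter most at low signal-to-noise ratio (SNR).

For *aligned* observations, this cost has been studied since the work of Ahlswede and Csiszár [2]. Sending the index of the largest sample is an efficient way to estimate or test a Gaussian correlation $\rho$ [3], [4]. Strong data processing and hypercontractivity show that order $\rho^{-2}$ bits are necessary [5], [6].

Separated sensors, however, see the source with an unknown *delay*. Weiss, Kochman and Wornell applied extremum encoding to delay estimation [7]. Weiss and Lancho [8] and Weiss [9] carried it over to detection, the latter in continuous time. The maximum-index detector (MID) of [9] uses $N=2^k$ samples. That paper leaves open a tight converse, and asks for schemes whose observation time grows more slowly with $k$.

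The only lower bounds we know for this problem reveal the delay to the decoder and then apply [5], [6]. They cannot tell whether an unknown delay costs any bits. We show that it does, and determine how many. For the model of [9], with the delay at most the observation time, our contributions are the following.

1. **A sharp threshold.** At low SNR, when $\Lambda\to\infty$ and $\rho^2\ln N\ln\Lambda\to0$, we find the exact first-order trade-off among bits, observation time and delay spread. Below the threshold, no scheme asymptotically beats guessing (Theorem 1).
2. **The bit cost at every SNR.** For fixed error probabilities, we determine the required bits and samples up to constant factors (Theorem 2). The cost can exceed the known-delay cost by an unbounded factor.
3. **A reduction for arbitrary encoders.** At low SNR, any encoder can be replaced, with a dimension-free error, by one that hands the decoder a waveform to look for in white noise (Lemma 1).

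Several ingredients have predecessors. Lemma 1 adapts the Föllmer-drift approach to entropy and Gaussian mixtures [10], [11], with a pigeonhole step as in [12]. Lemma 2 builds on Chang's lemma and its entropic form [13], [14]. Lemma 3 uses Kailath's likelihood-ratio formula [15]. Our encoders apply the extremum idea of [3], [9] in groups, as sparse regression codes do [16]. Frequency-selective compression was proposed for delay estimation and localization in [17], [18].

Section II sets up the problem and Section III describes the schemes. Section IV states and proves the theorems, and Section V concludes. The appendices prove the supporting results.

### A. Notations

The standard normal tail is $Q$, and $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. The receiver operating characteristic (ROC) of a Gaussian mean shift of size $d$ is
$$\mathcal R_\alpha(d)=Q\big(Q^{-1}(\alpha)-d\big),$$
which is concave and increasing in $\alpha$. Hats denote Fourier transforms, and $o_P,O_P$ refer to orders in probability. For $w\in\mathbb R^N$ and real $\tau$, the delayed sequence $S_\tau w\in\ell^2(\mathbb Z)$ is
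$$(S_\tau w)[t]=\sum_{n=0}^{N-1}w[n]\operatorname{sinc}(t-\tau-n).$$
Its transform is $e^{-2\pi if\tau}\hat w(f)$ for $|f|<1/2$, so $\|S_\tau w\|=\|w\|$.

## II. Problem Formulation

Following [9], the hypotheses are
$$\mathcal H_0:\ x(t)=z_1(t),\quad y(t)=z_2(t),$$
$$\mathcal H_1:\ x(t)=s(t)+z_1(t),\quad y(t)=s(t-\delta)+z_2(t).$$
Here $s,z_1,z_2$ are independent centered stationary Gaussian processes with flat spectra on $[-B/2,B/2]$. Their powers $\sigma_s^2,\sigma_1^2,\sigma_2^2$ and the real delay $\delta\in[-\delta_m,\delta_m]$ are unknown. The SNR enters through
$$\rho=\frac{\sigma_s^2}{\sqrt{(\sigma_s^2+\sigma_1^2)(\sigma_s^2+\sigma_2^2)}}\in(0,1).$$

Put $N=BT\ge2$, an integer, and $D=2\delta_mB$. **Throughout, we assume $1\le D\le 2N$.** We measure time in Nyquist periods, so that $\delta\in\Delta=[-D/2,D/2]$, and identify each waveform with its integer samples.

The encoder maps $\mathbf x=(x(0),\dots,x(N-1))$ to a message $\mathsf M$ with at most $2^k$ values, where $k\ge1$. Restricting it to samples is what gives $T$ a meaning, since an exact continuous record of a bandlimited path determines the path for all time. The decoder sees $\mathsf M$ and all of $y$. The two may share a random seed, and their design may depend on $\rho$.

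Fix $\alpha\in(0,1)$, and consider schemes whose false alarm (FA) probability is at most $\alpha$ for all noise powers. Let $P_{\rm D}^*$ be the supremum over such schemes of the worst-case detection probability, over all delays and all powers with correlation $\rho$. Uniformity in the powers is essential. A decoder that knew $\sigma_2$ could decide from its own energy, with no message.

It suffices to study the normalized model
$$\mathcal H_0:\ y=z,\qquad \mathcal H_1:\ y(t)=\rho\,x(t-\delta)+\sqrt{1-\rho^2}\,z(t),\tag{1}$$
where $x,z$ are independent and have unit power. Indeed, (1) is a special case of each hypothesis, so a converse for it carries over. Our schemes carry over too, because their encoders are scale invariant and the decoder can normalize $y$ by its long-run power.

Three quantities govern the answer:
$$E=\frac{N\rho^2}{2}\big(1-2^{-2k/N}\big),\qquad \Lambda=\frac{D}{N\rho^2}=\frac{2\delta_m}{T\rho^2},\qquad \lambda=\rho^2\ln N.\tag{2}$$
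Note that $\Lambda\le2/\rho^2$ and $E\le\rho^2k\ln2$, with $E\sim\rho^2k\ln 2$ when $k=o(N)$.

## III. Proposed Joint Compression-Detection Schemes

Both schemes take $m$ groups of $q$ transform coefficients and send the location of the extremum in each group. The message has $q^m$ values.

**Narrowband scheme.** For $0\le t<N$ and $1\le j\le N$, let
$$\phi_j[t]=\sqrt{\tfrac2{N+1}}\,\sin\tfrac{\pi j(t+1)}{N+1}.$$
These vectors are orthonormal. Split the first $n=mq\le N$ of them into $m$ groups. In group $i$, the encoder reports the index $j_i$ that maximizes $\langle\phi_j,\mathbf x\rangle$. The decoder forms the unit vector $\mathbf u=m^{-1/2}\sum_i\phi_{j_i}$ and declares $\mathcal H_1$ if
$$\sup_{\tau\in\Delta}r(\tau)>\gamma,\qquad r(\tau)=\sum_{t=0}^{N-1}\mathbf u[t]\,y(t+\tau).\tag{3}$$
To attain the exact threshold when $k/N$ does not vanish, we instead take $n=N$ and let $\mathbf u$ maximize $\langle\mathbf u,\mathbf x\rangle$ over a codebook of unit vectors.

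**Multitone scheme.** Split the DFT frequencies $j/N$, $1\le j\le mq\le N/4$, into $m$ groups. In each group, the encoder reports the frequency at which the periodogram of $\mathbf x$ is largest. Let $\mathcal W$ be the set of integers within distance $D/2+N^{3/4}$ of $[0,N-1]$. The decoder projects $(y(t))_{t\in\mathcal W}$ onto the $2m$-dimensional span of the sines and cosines at the reported frequencies. It declares $\mathcal H_1$ if the squared norm of the projection exceeds the $(1-\alpha)$-quantile of $\chi^2_{2m}$.

### A. An Intuitive Interpretation

This subsection is heuristic and is not used in the proofs.

A good $k$-bit description gives a correlation peak of height about $\sqrt{2E}$. The same height can be obtained from a band with only $n\approx E/\rho^2$ dimensions. In that band, the decoder searches about $nD/N\approx\Lambda E$ resolvable delays instead of $D$. The peak stands out once $E>\ln\Lambda$.

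Alternatively, the decoder can ignore phases and avoid the search. Each tone costs $\ln N$ nats and arrives with SNR $\lambda$. The budget buys $E/\lambda$ tones, and adding their energies gives deflection $\sqrt{\lambda E}$. The converse must show that no encoder improves on these two options.

## IV. Performance Analysis

**Theorem 1 (Optimal performance at low SNR).** Fix $\alpha\in(0,1)$ and consider any sequence of problems with $\rho\to0$ and $1\le D\le2N$.

(a) If $\Lambda\to0$, then $P_{\rm D}^*=\mathcal R_\alpha(\sqrt{2E})+o(1)$.

(b) If $\Lambda\to\infty$ and $\liminf E/\ln\Lambda>1$, then $P_{\rm D}^*\to1$.

(c) If $\Lambda\to\infty$, $\lambda\to0$ and $\limsup E/\ln\Lambda<1$, then
$$\boxed{P_{\rm D}^*\le\mathcal R_\alpha\big(\sqrt{\lambda E}\big)+o(1).}\tag{4}$$
Equality holds in (4) if, in addition, $D=o(N)$ or $\lambda E\to0$.

In particular, if $\Lambda\to\infty$ and $\lambda\ln\Lambda\to0$, the limit of $P_{\rm D}^*$ jumps from $\alpha$ to $1$ at
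$$\boxed{\frac{N\rho^2}{2}\big(1-2^{-2k/N}\big)=\ln\frac{2\delta_m}{T\rho^2}.}\tag{5}$$
The condition $\lambda\ln\Lambda\to0$ holds, for example, whenever $N\le\exp(\rho^{-1.9})$.

Now fix a mis-detection tolerance $\beta\in(0,1-\alpha)$. Let $k^*$ be the least $k$ with $P_{\rm D}^*\ge1-\beta$.

**Corollary 1 (Minimum bit budget).** Suppose that $\rho\to0$, $\Lambda\to\infty$, $\lambda\to0$ and $N\rho^2/\ln\Lambda\to\infty$. Suppose also that $D=o(N)$ or $\lambda\ln\Lambda\to0$. Then
$$k^*\sim\frac1{\rho^2\ln2}\min\Big\{\ln\Lambda,\ \frac{(Q^{-1}(\alpha)+Q^{-1}(\beta))^2}{\lambda}\Big\}.$$

**Theorem 2 (Every SNR and record length).** Let
$$\Theta=1+\min\{\ln(1+\Lambda),\,1/\lambda\}.$$
There are $c,C>0$, depending only on $\alpha$ and $\beta$, such that for all $\rho\in(0,1)$, $k\ge1$, $N\ge2$ and $1\le D\le2N$,
$$\rho^2\min\{k,N\}\ge C\Theta\ \Longrightarrow\ P_{\rm D}^*\ge1-\beta,$$
$$\rho^2\min\{k,N\}\le c\,\Theta\ \Longrightarrow\ P_{\rm D}^*<1-\beta.$$

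**Remark 1.** Let $\delta_m/T$ be fixed, $\rho\to0$ and $N\gg\rho^{-2}\ln(1/\rho)$. The results give three regimes.

| Record length | Minimum bit budget |
|---|---|
| $\ln N\ll\rho^{-2}/\ln(1/\rho)$ | $(1+o(1))\,\rho^{-2}\log_2\rho^{-2}$ |
| $\rho^{-2}/\ln(1/\rho)\lesssim\ln N\lesssim\rho^{-2}$ | of order $\rho^{-4}/\ln N$ |
| $\ln N\gtrsim\rho^{-2}$ | of order $\rho^{-2}$ |

In the first regime, the price of not knowing the delay is a factor logarithmic in the SNR. To first order, it does not depend on the number $D$ of delay cells.

**Remark 2.** By a rough count, the MID must lift a sample of size $\rho\sqrt{2k\ln2}$ above noise peaks of size $\sqrt{2\ln D}$. This takes about $\rho^{-2}\log_2D$ bits and $D^{1/\rho^2}$ samples. By Theorem 2, $O(\rho^{-2})$ bits and $O(D/\rho^2)$ samples suffice.

### A. Achievability in Theorem 1

The next two propositions are proved in Appendix D.

**Proposition 1.** Suppose the message specifies a unit vector $\mathbf u\in\operatorname{span}\{\phi_1,\dots,\phi_n\}$. For every delay, the detector (3) satisfies
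$$P_{\rm FA}\le Q(\gamma)+\Lambda n\rho^2e^{-\gamma^2/2},\qquad P_{\rm D}\ge\mathbb P\big(\rho\langle\mathbf u,\mathbf x\rangle+\sqrt{1-\rho^2}\,g>\gamma\big),$$
where $g$ is an independent standard normal variable.

**Proposition 2.** The multitone scheme has $P_{\rm FA}=\alpha$. Let $m,q\to\infty$ and put $d_0=\rho^2\sqrt m\ln q$. The following hold uniformly in the delay.

- If $d_0\to\infty$, then $P_{\rm D}\to1$.
- If $D=o(N)$ and $d_0\to d\in(0,\infty)$, then $\liminf P_{\rm D}\ge\mathcal R_\alpha(d)$.

In all asymptotic arguments we may pass to subsequences. We may also discard bits, and one bit changes $E$ by at most $\rho^2$.

*Parts (a) and (b).* If $E\to0$, guessing attains the claim. So assume $E$ is bounded away from zero, which forces $k,N\to\infty$. Fix $\zeta>0$. We claim that some encoder has
$$n\rho^2=O(E),\qquad\mathbb P\big(\rho\langle\mathbf u,\mathbf x\rangle\ge(1-\zeta)\sqrt{2E}\big)\to1.\tag{6}$$

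Suppose first that $k/N\to0$. The maximum of $q$ standard normal variables has variance at most one and mean $\mu_q\sim\sqrt{2\ln q}$. Fix $q=2^b$ with $\mu_q\ge(1-\zeta/2)\sqrt{2\ln q}$, and take $m=\lfloor k/b\rfloor$. Then $n=O(k)=o(N)$, and $\langle\mathbf u,\mathbf x\rangle$ has mean $\sqrt m\mu_q$ and variance at most one. This gives (6).

Suppose next that $k/N\to R\in(0,\infty]$, so that $N\rho^2=O(E)$. For fixed $\theta\in(0,\pi/2)$, the unit sphere can be covered by $(\sin\theta)^{-N}e^{o(N)}$ caps of angular radius $\theta$ [19]. Choose $\sin\theta$ slightly above $2^{-R}$ and use the cap centers as the codebook. Then $\langle\mathbf u,\mathbf x\rangle\ge\|\mathbf x\|\cos\theta$, which gives (6).

For (b), take $\gamma=(1-2\zeta)\sqrt{2E}$ with $\zeta$ small. Proposition 1 gives $P_{\rm D}\to1$ and
$$P_{\rm FA}\le Q(\gamma)+O(\Lambda E)e^{-(1-2\zeta)^2E}\to0.$$
For (a), discarding bits reduces the claim to the case where $E$ has a finite limit. Then $\Lambda n\rho^2\to0$. Take $\gamma=Q^{-1}(\alpha)+\zeta$ and let $\zeta\downarrow0$.

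*Part (c).* If $\lambda E\to0$, guessing suffices. Otherwise $D=o(N)$, and after discarding bits we may assume $\lambda E\to d^2\in(0,\infty)$. Since $E\le\ln(2/\rho^2)$, eventually $\ln N\ge1/\rho$. Take $m=\lfloor E/\lambda\rfloor$ and $q=\lfloor N/(4m)\rfloor$. Then $m\sim d^2/\lambda^2\to\infty$ and $m=O(E^2)$, so $\ln q\sim\ln N$ and $d_0\to d$. The message fits, because $m\ln q\le E/\rho^2\le k\ln2$. Proposition 2 now applies. ∎

### B. Converse in Theorem 1

The converse rests on three lemmas, proved in Appendices A–C. We regard the shared seed as delivered to the decoder together with $\mathsf M$.

**Lemma 1 (Reduction to a known waveform).** Let $\rho\le1/4$. For every encoder there is a random vector $\mathbf w\in\mathbb R^N$, whose joint law with $\mathsf M$ does not depend on $\delta$, with the following properties.

1. For every $\delta$, the law of $(\mathsf M,y)$ under $\mathcal H_1$ is within total variation distance $\sqrt{\rho E}$ of that of $(\mathsf M,S_\delta\mathbf w+z)$. Here $z$ is unit white noise, independent of $(\mathsf M,\mathbf w)$.
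2. We have $\mathbf w=\tilde\rho\,\mathbb E[\mathbf g\mid\mathcal F]$ for some $\mathbf g\sim\mathcal N(0,I_N)$, some $\sigma$-field $\mathcal F$, and a constant $0<\tilde\rho\le\rho/\sqrt{1-2\rho}$.
3. If $\rho\to0$ and $\rho E\to0$, then $\|\mathbf w\|^2\le2E+o_P(1)$.

The second property restricts the shape of the waveform. To use it, let $\mathcal P_h$ be the set of probability densities on $\Delta$ bounded by $e^h/D$, and define
$$\psi_h(w)=\sup_{p\in\mathcal P_h}\Big\|\int S_\tau w\;p(\tau)\,d\tau\Big\|.$$
This measures how much of $w$ survives averaging over the delay, once $h$ nats about the delay have been learned.

**Lemma 2 (Coherent part of the waveform).** Let $\mathbf v=\mathbb E[\mathbf g\mid\mathcal F]$ with $\mathbf g\sim\mathcal N(0,I_N)$. For all $h\ge0$ and $\eta\in(0,1)$,
$$\mathbb E\big(\psi_h(\mathbf v)-2\eta\|\mathbf v\|-K_h\big)_+^2\le1,$$
where, for a universal constant $C_0$,
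$$K_h=\sqrt{2(h+1)\ln D}+C_0\sqrt{\frac{(h+1)e^hN}{D\eta^5}}.\tag{7}$$

**Lemma 3 (ROC for a known waveform).** Let $w$ be deterministic with $\|w\|^2\le2H$, where $H\ge1$. Put $h(t)=tH+2H^{2/3}+1$, and suppose that
$$d\ge\Big(\int_0^1\psi_{h(t)}(w)^2dt\Big)^{1/2}+\frac1H.\tag{8}$$
Let $\delta$ be uniform on $\Delta$. Every test of $z$ against $S_\delta w+z$ with FA probability $\alpha'$ has detection probability at most
$$\mathcal R_{\alpha'}(d)+16H^3e^{-H^{1/3}/4}.$$

Now take any sequence of schemes with $\rho\to0$ and $\rho E\to0$. By Lemma 1, we may replace $y$ under $\mathcal H_1$ by $S_\delta\mathbf w+z$, at a cost of $o(1)$. Given $(\mathsf M,\mathbf w)$, the detector is then a test of $z$ against $S_\delta\mathbf w+z$. Its conditional FA probability $\alpha'$ satisfies $\mathbb E\alpha'\le\alpha$.

By the Neyman–Pearson lemma, its conditional detection probability is at most $\mathcal R_{\alpha'}(\|\mathbf w\|)$. Property 3 and concavity give
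$$P_{\rm D}^*\le\mathcal R_\alpha(\sqrt{2E})+o(1).\tag{9}$$
This bound is trivial when $E\to\infty$, so it holds whenever $\rho\to0$. This proves (a).

For (c), we have $E\le\ln(2/\rho^2)$ eventually, so $\rho E\to0$. Set
$$H=E+\min\{\lambda^{-1/2},\sqrt{\ln\Lambda}\},\qquad\eta=1/H.$$
Then $H\to\infty$, $\limsup H/\ln\Lambda<1$ and $\lambda H=\lambda E+o(1)$. Also $\|\mathbf w\|^2\le2H$ with probability tending to one. Lemma 2, Fubini's theorem and Minkowski's inequality give
$$\begin{aligned}\Big(\int_0^1\psi_{h(t)}(\mathbf w)^2dt\Big)^{1/2}\le{}&\tilde\rho\sqrt{(H+4H^{2/3}+4)\ln D}\\&+C_0\frac{\tilde\rho}{\rho}\sqrt{\frac{(h(1)+1)H^5e^{h(1)}}{\Lambda}}+\frac{2\|\mathbf w\|}{H}+O_P(\rho).\end{aligned}$$
Since $D\le2N$ and $\rho^2H\to0$, the first term is at most $(1+o(1))\sqrt{\lambda E}+o(1)$. The square of the second term is $e^{(1+o(1))H}/\Lambda$, which tends to zero. The last two terms are $o_P(1)$.

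Hence (8) holds, with probability tending to one, for a deterministic $d=(1+o(1))\sqrt{\lambda E}+o(1)$. Apply Lemma 3 conditionally and use concavity again. The detection probability averaged over $\delta$ is at most
$$\mathcal R_\alpha(d)+o(1)=\mathcal R_\alpha(\sqrt{\lambda E})+o(1).$$
The worst case over $\delta$ is no larger, which proves (4). ∎

### C. Proof of Corollary 1

Let $\mu$ denote the minimum in the statement. We may assume that $\mu/\ln\Lambda$ converges. Take $k\ln2\sim(1\pm\zeta)\mu/\rho^2$ with $\zeta>0$ small. Then $k=o(N)$, so $E\sim(1\pm\zeta)\mu$. Note that $\mathcal R_\alpha(Q^{-1}(\alpha)+Q^{-1}(\beta))=1-\beta$.

With the minus sign, (4) gives $\limsup P_{\rm D}^*<1-\beta$. With the plus sign, part (b) applies if $\mu/\ln\Lambda\to1$. Otherwise the second term attains the minimum, so $\lambda\ln\Lambda\not\to0$ and hence $D=o(N)$. Equality in (4) then gives $\liminf P_{\rm D}^*>1-\beta$. ∎

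### D. Proof of Theorem 2

Write $G=\rho^2\min\{k,N\}$, so that $E\le G$. It suffices to show that $P_{\rm D}^*\to\alpha$ along every sequence with $G/\Theta\to0$, and that $P_{\rm D}^*\to1$ along every sequence with $G/\Theta\to\infty$.

*Suppose $G/\Theta\to0$.* Since $G\ge\rho^2$ and $\Theta\le1+\ln(1+2/\rho^2)$, we have $\rho\to0$. If $\Theta$ is bounded, then $E\to0$ and (9) applies. If $\Theta\to\infty$, then $\Lambda\to\infty$, $\lambda\to0$, $E=o(\ln\Lambda)$ and $\lambda E\to0$, so (4) applies.

*Suppose $G/\Theta\to\infty$.* First assume that $G/(1+\ln(1+\Lambda))\to\infty$. Use the narrowband scheme with $q=2$, $m=\lfloor\min\{k,N\}/2\rfloor$ and $\gamma=\rho\sqrt m/4$. Proposition 1 gives
$$P_{\rm FA}\le(1+2\Lambda\rho^2m)e^{-\rho^2m/32}\to0.$$
The variable in its bound on $P_{\rm D}$ has mean $\rho\sqrt{m/\pi}$ and variance at most one, so $P_{\rm D}\to1$.

Otherwise we may assume that $G/(1+\ln(1+\Lambda))$ is bounded. Then $\Lambda\to\infty$ and $\rho\to0$. Eventually $\Theta=1+1/\lambda$, with $1/\lambda\le\ln(1+2/\rho^2)\le1/\rho$. In particular $\ln N\ge1/\rho$. Put
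$$\lambda'=\min\{\lambda,1\},\quad A=\min\Big\{\frac G{2\Theta},\frac1\rho\Big\},\quad q=\lfloor e^{\lambda'/(2\rho^2)}\rfloor,\quad m=\lceil A/\lambda'^2\rceil.$$
Then $A,m,q\to\infty$. Since $q\le\sqrt N$ and $m\le2\rho^{-3}$, eventually $mq\le N/4$. Also $m\log_2q\le A\Theta/(\rho^2\ln2)\le k$. Finally, $d_0\sim\sqrt A/2\to\infty$, so Proposition 2 gives $P_{\rm D}\to1$. ∎

## V. Concluding Remarks

For fixed error probabilities and delays no longer than the observation time, these results supply the converse requested in [9]. It is tight up to constants for all such parameters, and exact to first order in the low-SNR regimes stated above. In the regime of (5) with $k=o(N)$, extremum encoding is first-order optimal once it is applied in groups to a narrow band.

We have not determined the leading constant when $\Lambda$ or $\lambda$ is of order one, or in the multitone regime when $\delta_m/T$ does not vanish. Interactive protocols and delays longer than the record are also outside our results.

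## Appendix A: Proof of Lemma 1

Under $\mathcal H_1$, the aligned samples $\mathbf y=(y(n+\delta))_{0\le n<N}$ form a standard normal vector whose cross-covariance with $\mathbf x$ is $\rho I$. The remaining aligned samples are white and independent of $(\mathbf x,\mathbf y)$. The waveform $y$ is the sinc interpolation of all these samples. For property 1, it therefore suffices to compare $(\mathsf M,\mathbf y)$ with $(\mathsf M,\mathbf w+\mathbf z)$, where $\mathbf z\sim\mathcal N(0,I_N)$ is independent.

*Construction.* Let $J=\lceil1/\rho\rceil$ and $s_j=\sqrt{1-j\rho^2}$, so that $s_J^2\ge1-2\rho\ge1/2$. Take independent standard normal vectors $\mathbf y_1,\dots,\mathbf y_J,\mathbf g_J$. Define $\mathbf x$, and then the other $\mathbf g_j$, by
$$\mathbf x=\rho\sum_{i\le j}\mathbf y_i+s_j\mathbf g_j,\qquad0\le j\le J.$$
Each pair $(\mathbf x,\mathbf y_i)$ has the law of $(\mathbf x,\mathbf y)$. Each $\mathbf g_j$ is standard normal and independent of $V_j=(\text{seed},\mathbf y_1,\dots,\mathbf y_j)$. Put
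$$\mathcal F_j=\sigma(\mathsf M,V_j),\qquad\mathbf w_j=\frac\rho{s_j}\mathbb E[\mathbf g_j\mid\mathcal F_j].$$

Let $\nu_j$ be the conditional law of $\mathbf y_{j+1}$ given $\mathcal F_j$. The message is a function of $(V_j,\mathbf g_j)$, and $\mathbb E[\mathbf y_{j+1}\mid V_j,\mathbf g_j]=\rho\mathbf g_j/s_j$. So $\nu_j$ has mean $\mathbf w_j$.

Let $A\subset\mathbb R^N$ be the set of inputs that produce the observed message, given the seed. The density of $\nu_j$ relative to $\mathcal N(0,I)$ is proportional to
$$F(v)=\int\mathbf 1_A\Big(\rho\sum_{i\le j}\mathbf y_i+\rho v+s_{j+1}g\Big)\,\mathcal N(0,I)(dg).$$
Differentiating the Gaussian kernel gives $\nabla\ln F(\mathbf y_{j+1})=\mathbf w_{j+1}$.

The Gaussian logarithmic Sobolev inequality [20] states that a law $\nu$ with relative density proportional to $F$ satisfies
$$\mathrm{KL}(\nu\|\mathcal N(0,I))\le\tfrac12\int\|\nabla\ln F\|^2d\nu.$$
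Recentering the reference Gaussian at the mean $\mathbf w_j$ lowers the divergence by exactly $\|\mathbf w_j\|^2/2$. Therefore
$$\mathbb E\,\mathrm{KL}\big(\nu_j\|\mathcal N(\mathbf w_j,I)\big)\le\tfrac12\mathbb E\|\mathbf w_{j+1}\|^2-\tfrac12\mathbb E\|\mathbf w_j\|^2.\tag{10}$$

Given $V_J$, the message is a $k$-bit description of $\mathbf g_J$. By the Gaussian distortion-rate bound, its mean squared error is at least $N2^{-2k/N}$. Hence $\frac12\mathbb E\|\mathbf w_J\|^2\le E/s_J^2\le2E$.

The right side of (10) telescopes over $0\le j<J$. So for some $j$ the left side is at most $2\rho E$. Take $\mathbf w=\mathbf w_j$. Pinsker's inequality gives property 1, and property 2 holds by construction.

*Energy.* Let $\mathbf v=\mathbb E[\mathbf g_j\mid\mathcal F_j]$ and $\Sigma=\mathbb E[\|\mathbf g_j\|^2\mid\mathcal F_j]$. Let $P$ be the conditional probability of the realized message given $V_j$. The law of $\mathbf g_j$ given $\mathcal F_j$ has density at most $1/P$ relative to $\mathcal N(0,I)$. Since Gaussians maximize entropy for a given total variance,
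$$\ln\frac1P\ge\frac{\Sigma-N}2-\frac N2\ln\frac{\Sigma-\|\mathbf v\|^2}N\ge-\frac N2\ln\Big(1-\frac{\|\mathbf v\|^2}\Sigma\Big).$$
The second step uses $\Sigma/N-1\ge\ln(\Sigma/N)$. Thus $\|\mathbf v\|^2\le\Sigma(1-P^{2/N})$.

With probability at least $1-e^{-1/\rho}$ we have $P\ge2^{-k}e^{-1/\rho}$, and then
$$\|\mathbf w\|^2\le\frac{\Sigma}{N}\cdot\frac{2E+2\rho}{1-2\rho}.$$
Finally, $\mathbb E|\Sigma/N-1|\le\sqrt{2/N}$ by Jensen's inequality, and $E\sqrt{2/N}\le\rho\sqrt E\to0$. Together with $\rho E\to0$, this gives property 3. ∎

## Appendix B: Proof of Lemma 2

We use two forms of Gaussian concentration [20]. If $F$ is 1-Lipschitz and $t\ge0$, then
$$\mathbb P\big(F(\mathbf g)>\mathbb EF+\sqrt{2t}\big)\le e^{-t},\qquad\mathbb P\big(F(\mathbf g)>\operatorname{med}F+t\big)\le Q(t).\tag{11}$$

*Step 1: Independent frequencies.* Call $f_1,\dots,f_r$ *independent* if $|\sum_ic_if_i|\ge1/D$ for every nonzero $c\in\{-4,\dots,4\}^r$. We claim that for such frequencies and every $p\in\mathcal P_h$,
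$$\sum_{i=1}^r|\hat p(f_i)|^2\le h+1.\tag{12}$$

The density $\kappa(\tau)=D^{-1}\operatorname{sinc}^2(\tau/D)$ has $\hat\kappa(f)=0$ for $|f|\ge1/D$. It is at least $1/(eD)$ on $\Delta$, so $p\le e^{h+1}\kappa$.

Let $a_i=|\hat p(f_i)|$. Choose phases so that $\chi_i(\tau)=\cos(2\pi f_i\tau+\varphi_i)$ satisfies $\int\chi_ip=a_i$. For $|u|\le2$,
$$e^u\le T_4(u):=1+u+\frac{u^2}2+\frac{u^3}6+\frac{u^4}{12},$$
because $\sum_{l\ge0}2^l/(l+4)!<1/12$. The function $T_4(2a_i\chi_i)$ contains only harmonics of $f_i$ of order at most four. Its constant term is $1+a_i^2+a_i^4/2\le e^{a_i^2}$.

By independence, only the product of the constant terms survives integration against $\kappa$. Jensen's inequality therefore gives
$$e^{2\sum a_i^2}\le\int e^{\sum2a_i\chi_i}\,p\le e^{h+1}\int\prod_iT_4(2a_i\chi_i)\,\kappa\le e^{h+1+\sum a_i^2}.$$
This proves (12).

*Step 2: Discretization.* Let $\omega=\eta/(2\pi D)$. The grid of points $j\omega\in[0,1/2)$ has at most $5D/\eta$ elements. Let $I_j=[j\omega,(j+1)\omega)$, and for a set $A$ of grid indices put
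$$\mathcal E_A(v)=2\sum_{j\in A}\int_{I_j\cap[0,1/2]}|\hat v(f)|^2df.$$
The function $\sqrt{\mathcal E_A}$ is a 1-Lipschitz seminorm, and $\mathbb E\,\mathcal E_A(\mathbf g)\le2N|A|\omega$.

For $p\in\mathcal P_h$, now write $a_j=|\hat p(j\omega)|$ and $\Gamma(p)=\{j:a_j\ge\eta\}$. Since $|\hat p'|\le\pi D$, the value of $|\hat p|$ on $I_j$ is within $\eta/2$ of $a_j$. Parseval's identity gives $\int|\hat p|^2\le e^h/D$, so
$$|\Gamma(p)|\le s:=8\pi e^h/\eta^3.$$

Averaging $S_\tau v$ against $p$ multiplies $\hat v$ by $\hat p$. On $I_j$ we have $|\hat p|\le a_j\mathbf 1_{j\in\Gamma(p)}+2\eta$. Hence
$$\psi_h(v)\le\Psi(v)+2\eta\|v\|,\qquad\Psi(v):=\sup_{p\in\mathcal P_h}\Big(\sum_{j\in\Gamma(p)}a_j^2\,\mathcal E_{\{j\}}(v)\Big)^{1/2}.\tag{13}$$
The function $\Psi$ is also a 1-Lipschitz seminorm.

*Step 3: A union bound.* Define the *span* of grid points $f_1,\dots,f_r$ as the set of grid points $f$ such that
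$$\Big|cf-\sum_ic_if_i\Big|<1/D$$
for some integers $1\le c\le4$ and $|c_i|\le4$. Each choice of coefficients admits at most $2/(D\omega)+1\le14/\eta$ grid points. So a span has at most $56\cdot9^r/\eta$ elements.

Let $\mathcal A_r$ be the family of all subsets of size at most $s$ of spans of $r$ grid points. Then
$$|\mathcal A_r|\le(5D/\eta)^r(9^{r+2}/\eta)^s.$$
Put $r_0=(h+1)/\eta^2$ and $t_r=\ln|\mathcal A_r|+(r+2)\ln2$. Since $\ln(5/\eta)\le s$ and $1+\ln(1/\eta)\le r_0$, we have $t_r\le r\ln D+O(sr_0)$ for $r\le r_0$, with a universal implied constant.

Apply (11) to each $A\in\mathcal A_r$ with $t=t_r$. With probability at least $1/2$, simultaneously for all $0\le r\le r_0$ and $A\in\mathcal A_r$,
$$\sqrt{\mathcal E_A(\mathbf g)}\le\sqrt{2Ns\omega}+\sqrt{2t_r}\le\sqrt{2r\ln D}+V.\tag{14}$$
Here $V$ is the second term of (7), and we used $N/D\ge1/2$.

*Step 4: Greedy selection.* Assume (14) and fix $p\in\mathcal P_h$. Scan $\Gamma(p)$ in decreasing order of $a_j$. Keep a frequency if it forms an independent family together with those already kept. By (12), the kept values $a_j^2$ sum to at most $h+1$. In particular, at most $r_0$ frequencies are kept.

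For $0<u<1$, let $A(u)=\{j\in\Gamma(p):a_j^2>u\}$, and let $r(u)$ be the number of its kept members. The set $A(u)$ is an initial segment of the scan. Each of its members was either kept or rejected because of a relation with earlier kept members. Thus $A(u)\in\mathcal A_{r(u)}$.

Since $\int_0^1r(u)\,du\le h+1$, (14) and Minkowski's inequality give
$$\Big(\sum_{j\in\Gamma(p)}a_j^2\mathcal E_{\{j\}}(\mathbf g)\Big)^{1/2}=\Big(\int_0^1\mathcal E_{A(u)}(\mathbf g)\,du\Big)^{1/2}\le\sqrt{2(h+1)\ln D}+V=K_h.$$
So $\Psi(\mathbf g)$ has a median at most $K_h$, and (11) gives $\mathbb E(\Psi(\mathbf g)-K_h)_+^2\le1$.

The function $(\Psi-K_h)_+^2$ is convex. By conditional Jensen, the same bound holds for $\mathbf v=\mathbb E[\mathbf g\mid\mathcal F]$. Combining this with (13) completes the proof. ∎

## Appendix C: Proof of Lemma 3

By martingale convergence, it suffices to consider tests that use finitely many samples. Let $w_\tau$ be the restriction of $S_\tau w$ to those samples. Restriction does not increase norms.

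Realize the observation as $Y_1$, where $Y_t=B_t$ under the null law $\mathbb P_0$ and $Y_t=tw_\delta+B_t$ under the alternative $\mathbb P_1$. Here $B$ is a standard vector Brownian motion. Put
$$L_t(\tau)=e^{\langle w_\tau,Y_t\rangle-t\|w_\tau\|^2/2},\qquad\bar L_t=\frac1D\int_\Delta L_t(\tau)\,d\tau.$$
The posterior density of the delay is $p_t=L_t/(D\bar L_t)$. With $b_t=\int w_\tau p_t(\tau)\,d\tau$, Itô's formula gives
$$\ln\bar L_1=Z_1-\tfrac12\langle Z\rangle_1,\qquad Z_t=\int_0^t\langle b_u,dY_u\rangle,\qquad\langle Z\rangle_t=\int_0^t\|b_u\|^2du.$$

*The posterior concentrates slowly.* Let $a=H^{2/3}$, and let $\xi_t$ be the posterior mass of $\{\tau:Dp_t(\tau)>e^{tH+2a}\}$. If the true delay lies in this set, then $\langle w_\delta,B_t\rangle>a$ or $\bar L_t<e^{-a}$. Therefore
$$\mathbb E_1\xi_t\le e^{-a^2/(4H)}+e^{-a}\le2e^{-H^{1/3}/4}.$$
Removing this mass and spreading it uniformly over $\Delta$ gives a density in $\mathcal P_{h(t)}$. Hence
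$$\|b_t\|\le\psi_{h(t)}(w)+2\xi_t\sqrt{2H}.$$
By (8) and Markov's inequality,
$$\mathbb P_1\big(\langle Z\rangle_1\ge d^2\big)\le\mathbb P_1\Big(8H\int_0^1\xi_t^2dt\ge H^{-2}\Big)\le16H^3e^{-H^{1/3}/4}.\tag{15}$$

*Comparison with a mean shift.* Let $\sigma$ be the first time at which $\langle Z\rangle_t=d^2$, or $1$ if there is none. With an independent standard normal $g$, put
$$\tilde Z=Z_\sigma+g\sqrt{d^2-\langle Z\rangle_\sigma}.$$
Since $b$ is bounded, optional stopping gives $\mathbb E_0e^{\theta\tilde Z}=e^{\theta^2d^2/2}$ for all real $\theta$. So $\tilde Z\sim\mathcal N(0,d^2)$ under $\mathbb P_0$.

On the event $\{\langle Z\rangle_1<d^2\}$, the average of $e^{\tilde Z-d^2/2}$ over $g$ equals $\bar L_1$. For a test $\varphi$ with $\mathbb E_0\varphi=\alpha'$, the Neyman–Pearson lemma now gives
$$\mathbb E_1\big[\varphi\,\mathbf 1_{\langle Z\rangle_1<d^2}\big]\le\mathbb E_0\big[\varphi\,e^{\tilde Z-d^2/2}\big]\le\mathcal R_{\alpha'}(d).$$
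Adding (15) completes the proof. ∎

## Appendix D: Analysis of the Two Schemes

### Proof of Proposition 1

Extend vectors by zero outside $\{0,\dots,N-1\}$. The vectors $\phi_j$ diagonalize the quadratic form $\sum_t(u[t]-u[t-1])^2$, with eigenvalues $4\sin^2\frac{\pi j}{2(N+1)}\le(\pi j/N)^2$.

Under $\mathcal H_0$ and given $\mathbf u$, the process $r$ is stationary Gaussian with unit variance and spectrum $|\hat{\mathbf u}|^2$ on $[-1/2,1/2]$. Since $|\sin\pi f|\ge2|f|$ on this interval, its second spectral moment satisfies
$$\Omega^2=\int(2\pi f)^2|\hat{\mathbf u}|^2df\le\frac{\pi^2}4\sum_t(\mathbf u[t]-\mathbf u[t-1])^2\le\frac{\pi^4n^2}{4N^2}.$$

As in [9], a false alarm requires $r$ to start above $\gamma$ or to cross it upward. By Rice's formula [21], the mean number of upcrossings is
$$\frac{D\Omega}{2\pi}e^{-\gamma^2/2}\le\frac{nD}Ne^{-\gamma^2/2}=\Lambda n\rho^2e^{-\gamma^2/2}.$$
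This gives the FA bound. Under $\mathcal H_1$, (1) gives $r(\delta)=\rho\langle\mathbf u,\mathbf x\rangle+\sqrt{1-\rho^2}\,g$, which gives the bound on $P_{\rm D}$. ∎

### Proof of Proposition 2

Under $\mathcal H_0$ the statistic is exactly $\chi^2_{2m}$, so $P_{\rm FA}=\alpha$.

Let $v_0(t)$ be the $N$-periodic trigonometric polynomial obtained by projecting $\mathbf x$ onto the reported tones, and let $W=\sum_{t=0}^{N-1}v_0(t)^2$. The normalized DFT coefficients in use are independent standard complex normal variables. So $W/2$ is a sum of $m$ independent maxima of $q$ unit exponential variables, and
$$W=(2+o_P(1))\,m\ln q.$$

Put $v=(v_0(t-\delta))_{t\in\mathcal W}$, which lies in the decoder's subspace, and write $\|v\|^2=W(1+\Xi)$. Every $N$ consecutive entries have energy $W$, and $N\le|\mathcal W|\le5N$, so $0\le\Xi\le4$. The phases of the tones are independent and uniform given the magnitudes, so $\mathbb E\,\Xi=|\mathcal W|/N-1$. In particular, $\Xi=o_P(1)$ when $D=o(N)$.

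Let $A_{tn}=\operatorname{sinc}(t-\delta-n)$ for $t\in\mathcal W$ and $0\le n<N$, so that $\|A\|\le1$. Under $\mathcal H_1$ and given $\mathbf x$, the decoder's samples have law $\mathcal N(\rho A\mathbf x,\,I-\rho^2AA^{\mathsf T})$.

For $|f|\le1/4$, the sampling series gives
$$\sum_{t\in\mathbb Z}e^{2\pi if(t-\delta)}\operatorname{sinc}(t-\delta-n)=e^{2\pi ifn}.$$
The partial sums of $(-e^{2\pi if})^t$ have modulus at most $\sqrt2$. By summation by parts, omitting the terms with $t\notin\mathcal W$ changes the series by at most $2\sqrt2/(\pi N^{3/4})\le N^{-3/4}$.

The absolute values of the coefficients of $v_0$ sum to at most $\sqrt{2mW/N}$. So $A^{\mathsf T}v$ is within distance $N^{-3/4}\sqrt{2mW}$ of $(v_0(n))_{0\le n<N}$, and
$$\langle v,A\mathbf x\rangle\ge W-N^{-3/4}\sqrt{2mW}\,\|\mathbf x\|=(1-o_P(1))W.$$
The projection $\mu$ of $\rho A\mathbf x$ onto the decoder's subspace therefore satisfies
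$$\|\mu\|^2\ge\frac{\rho^2\langle v,A\mathbf x\rangle^2}{\|v\|^2}\ge(2-o_P(1))\frac{\sqrt m\,d_0}{1+\Xi}.$$

The statistic equals $\|\mu+K^{1/2}\mathbf g\|^2$, where $\mathbf g\sim\mathcal N(0,I_{2m})$ is independent of $\mathbf x$ and $(1-\rho^2)I\preceq K\preceq I$. It is at least
$$\|\mathbf g\|^2+\|\mu\|^2-O_P(\|\mu\|)-O_P(\rho^2m).$$
Both error terms are $o_P(\|\mu\|^2)$, because $\sqrt m\,d_0=\rho^2m\ln q\to\infty$ and $q\to\infty$. Since $(\|\mathbf g\|^2-2m)/(2\sqrt m)$ converges in law to $\mathcal N(0,1)$, both claims follow. All the estimates are uniform in $\delta$. ∎
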